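\documentclass[a4paper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\sys}[1]{\mathsf{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Er}{E_{\mathrm r}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{\Large\bfseries Error exponents against quantum jammers:\\ a sharp logarithmic penalty}
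\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider error exponents for assisted classical communication against a quantum jammer, with finite-dimensional sender and receiver systems.
For entanglement assistance, and for classical-quantum channels with shared randomness, the capacity is known to equal that of the worst memoryless channel the jammer can induce.
We show that this principle fails for error exponents, and we determine the worst-case loss in the random-coding exponent up to an additive constant.
Let $\Er$ be the single-letter random-coding exponent that one common input guarantees for all induced memoryless channels.
We construct classical-quantum channels and rates, with $\Er$ arbitrarily large, for which a classical i.i.d.\ jammer limits all assisted codes to the exponent $\Er-\ln(1+\Er)+6$.
In both settings, the exponent $\Er-\ln(1+\Er)-3$ is always achievable, even against entangled jammers of infinite dimension.
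The largest loss at input dimension $d$ is therefore $\ln\ln d+O(1)$.
For families of states as in the generalized quantum asymptotic equipartition property, we also show that regularization lowers a relative entropy $D$ by at most $\ln(1+D)+3$, and that this is sharp up to the additive constant.
\end{abstract}

\section{Introduction}
A classical jammer who may change the channel at every use is, against codes with shared randomness, no more harmful than the worst memoryless channel in the convex hull of the available ones.
This holds for the capacity~\cite{bbt}, and it also holds for the random-coding error exponent~\cite{stiglitz}.

In a \emph{fully quantum arbitrarily varying channel} (FQAVC) $\cN_{\sys{AE}\to\sys B}$, the jammer's inputs $\sys E^n$ may be entangled across channel uses~\cite{bdnw,belzig}.
Write $\cN_\sigma=\cN(\cdot\otimes\sigma_{\sys E})$.
Cao, Yao and Berta~\cite{cyb} combined a minimax argument with the generalized asymptotic equipartition property (AEP) of~\cite{fff} to prove
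\begin{equation}\label{eq:capacity}
C^*_{\mathrm{fqavc}}(\cN)=C^*_{\mathrm{comp}}(\cN)=\inf_{\sigma_{\sys E}}C^*(\cN_\sigma)
\end{equation}
for jammers of any dimension.
Here `comp' refers to the compound model, in which the jammer is i.i.d., and $*$ stands either for entanglement assistance (EA) or for shared randomness (SR) on a classical-quantum (CQ) channel.
They name finite-blocklength refinements as a direction for further work.

For a known memoryless channel, the random-coding exponent is given by the Petz--R\'enyi information~\cite{liyang,renes,chengliu}, and for CQ channels it is optimal above the critical rate~\cite{dalai}.
The natural refinement of~\eqref{eq:capacity} would thus be
\begin{equation}\label{eq:hope}
E^*_{\mathrm{fqavc}}(R)\overset{?}{\geq}\Er^*(R).
\end{equation}
The left side is the best error exponent against the jammer at rate $R$.
The right side, defined in~\eqref{eq:Er}, is the single-letter random-coding exponent that one common input guarantees for all the channels $\cN_\sigma$.

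There are reasons to doubt~\eqref{eq:hope}.
In composite quantum hypothesis testing, optimal exponents can be smaller than the worst pairwise ones~\cite{bbh,msw}.
Beigi, Rubboli and Tomamichel~\cite{brt} gave a single-copy criterion for when this happens for convex sets, with qubit examples.
A loss of reliability in universal CQ coding was recently shown in~\cite{whmc}.
To our knowledge, the largest possible size of such a loss for a convex set of channels or states has not been determined.

In this paper, we determine it up to an additive constant.
With natural logarithms, put
\begin{equation}
\varphi(x)\coloneqq x-\ln(1+x),\qquad x\geq0 .
\end{equation}
For finite-dimensional $\sys A$ and $\sys B$, and in both settings of~\eqref{eq:capacity}, Theorem~\ref{thm:main} states that
\begin{align}
E^*_{\mathrm{comp}}(R)&\leq\varphi\bigl(\Er^*(R)\bigr)+6&&\text{for explicit CQ channels and rates with }\Er^*(R)\to\infty,\label{eq:intro:conv}\\
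E^*_{\mathrm{fqavc}}(R)&\geq\varphi\bigl(\Er^*(R)\bigr)-3&&\text{for all channels, rates and jammer dimensions.}\label{eq:intro:ach}
\end{align}
So~\eqref{eq:hope} fails by an unbounded amount, and a classical i.i.d.\ jammer with finitely many symbols already causes the worst possible failure up to a constant.
The same function $\varphi$ governs the regularized relative entropy in the generalized AEP (Theorem~\ref{thm:aep}).
This gives a convergence rate for that regularization with no dependence on the dimension (Corollary~\ref{cor:rate}).

The benchmark $\Er^*$ is a lower bound on the reliability function of every $\cN_\sigma$.
Hence~\eqref{eq:intro:conv} also separates the jammed channel from the true reliability of its worst memoryless member.
The bound~\eqref{eq:intro:ach} concerns $\Er^*$ only.
A known channel may do better than $\Er^*$, for instance by expurgation at low rates or by the superadditivity found in~\cite{chengberta}.

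\smallskip
Section~\ref{sec:prelim} fixes the model and recalls the coding results we use.
Section~\ref{sec:interp} bounds the $n$-letter R\'enyi information by complex interpolation.
Section~\ref{sec:main} constructs the example and proves~\eqref{eq:intro:conv} and~\eqref{eq:intro:ach}.
Section~\ref{sec:aep} treats the generalized AEP, and Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\sys A$ and $\sys B$ are finite-dimensional, $d_{\sys A}$ is the dimension of $\sys A$, and $\sys E$ is arbitrary.
Rates and exponents are measured in nats.
We write $\norm{\cdot}_2$ for the Hilbert--Schmidt norm and $D(\omega\Vert\xi)=\tr[\omega(\ln\omega-\ln\xi)]$ for the relative entropy.
Powers of positive operators are taken on their supports.
A channel is CQ if it first measures $\sys A$ in a fixed basis $\{\ket x\}$.
Whenever $*=\mathrm{SR}$, the channel is assumed to be CQ.

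\paragraph{Jammers and reliability functions.}
As in~\cite{cyb}, the jammer chooses a state of $\sys E^n$ that may depend on the code, but is independent of the message and of the shared resource.
In the compound model this state has the form $\sigma^{\otimes n}$, and in the FQAVC model it is unrestricted.
For $\mathrm{type}\in\{\mathrm{comp},\mathrm{fqavc}\}$, let $\epsilon^*_{\mathrm{type}}(n,M)$ be the infimum, over $*$-assisted codes with $M$ messages and $n$ channel uses, of the worst-case average error.
Define
\begin{equation}
E^*_{\mathrm{type}}(R)\coloneqq\limsup_{n\to\infty}-\frac1n\ln\epsilon^*_{\mathrm{type}}\bigl(n,\lceil e^{nR}\rceil\bigr),\qquad R>0 .
\end{equation}
Clearly $E^*_{\mathrm{fqavc}}\leq E^*_{\mathrm{comp}}$, and the exponent against separable jammers lies between them.

\paragraph{Output sets.}
An \emph{input} is a pure state $\psi_{\sys A'\sys A}$ if $*=\mathrm{EA}$, and a state $\psi_{\sys A'\sys A}=\sum_xp(x)\proj{xx}$ if $*=\mathrm{SR}$.
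We write $\rho=\psi_{\sys A'}$ and restrict $\sys A'$ to the support of $\rho$.
Given an input, put
\begin{equation}
\Phi(\sigma)\coloneqq(\mathrm{id}_{\sys A'}\otimes\cN)(\psi\otimes\sigma),\qquad
\cA_n\coloneqq\operatorname{cl}\{\Phi^{\otimes n}(\sigma):\sigma\text{ a state of }\sys E^n\}.
\end{equation}
These sets are convex and compact, and every element of $\cA_n$ has marginal $\rho^{\otimes n}$.
As observed in~\cite{cyb}, multiplicativity of the operator norm, applied to $\Phi^\dagger(X)^{\otimes n}$, gives
\begin{equation}\label{eq:polar}
\tr[\omega_nX^{\otimes n}]\leq\Bigl(\max_{\omega'\in\cA_1}\tr[\omega'X]\Bigr)^n\qquad\text{for all }X\geq0,\ \omega_n\in\cA_n .
\end{equation}

\paragraph{The random-coding exponent.}
Let $0<s\leq1$ and $\alpha=1/(1+s)$.
For a nonzero operator $\omega\geq0$ on $\sys A'\sys B$, H\"older's inequality gives
\begin{equation}\label{eq:sibson}
\max_{\tau_{\sys B}}\tr\bigl[\omega^\alpha(\rho\otimes\tau)^{1-\alpha}\bigr]=\bigl(\tr Y^{1/\alpha}\bigr)^\alpha,\qquad
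Y\coloneqq\tr_{\sys A'}\bigl[\rho^{\frac{1-\alpha}2}\omega^\alpha\rho^{\frac{1-\alpha}2}\bigr],
\end{equation}
where the maximum is over states and is attained at $\tau\propto Y^{1/\alpha}$.
The Gallager function of a state $\omega$ with marginal $\rho$ is
\begin{equation}
E_0(s,\omega)\coloneqq-\ln\tr Y^{1+s}.
\end{equation}
It equals $s$ times the Petz--R\'enyi information of order $\alpha$.
Our benchmark is
\begin{equation}\label{eq:Er}
\Er^*(R)\coloneqq\sup_{\psi}\,\sup_{0<s\leq1}\,\inf_{\sigma_{\sys E}}\bigl\{E_0(s,\Phi(\sigma))-sR\bigr\}.
\end{equation}
The R\'enyi information lies between zero and the mutual information, so $0\leq\Er^*(R)\leq2\ln d_{\sys A}$.

\begin{lemma}[Cheng and Liu~{\cite[Theorems~3.2 and~7.2]{chengliu}}]\label{lem:cl}
Let $\mathcal T$ be a finite-dimensional channel without a jammer, let $\psi$ be an input, and let $\omega=(\mathrm{id}\otimes\mathcal T)(\psi)$.
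For all $M$ and $0<s\leq1$, there is a $*$-assisted $M$-message code for $\mathcal T$ with average error at most $1.102\,M^se^{-E_0(s,\omega)}$.
\end{lemma}

The minimax argument of~\cite[Theorem~1]{cyb} carries this bound over to jammed channels.

\begin{lemma}\label{lem:minimax}
For every input, all $n$ and $M$, and $0<s\leq1$,
\begin{equation}
\epsilon^*_{\mathrm{fqavc}}(n,M)\leq1.102\,M^s\max_{\omega_n\in\cA_n}e^{-E_0(s,\omega_n)} .
\end{equation}
\end{lemma}
\begin{proof}
The closure of the set of induced channels $\cN^{\otimes n}(\cdot\otimes\sigma_{\sys E^n})$ is a compact convex set in a finite-dimensional space.
The $*$-assisted codes, viewed as joint maps of the encoder and decoder, form a convex set.
The average error is affine and continuous in each of the two arguments.
By Sion's theorem~\cite{sion}, $\epsilon^*_{\mathrm{fqavc}}(n,M)$ is the supremum, over channels $\mathcal T$ in the closure, of the optimal error for $\mathcal T$.
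Apply Lemma~\ref{lem:cl} to $\mathcal T$ with the input $\psi^{\otimes n}$, whose output lies in $\cA_n$.
\end{proof}

\section{The interpolation approach}\label{sec:interp}
In this section, we compare the $n$-letter quantity in Lemma~\ref{lem:minimax} with its single-letter value.

\begin{theorem}\label{thm:gallager}
For every input, all $n\geq1$, $0<s\leq1$ and $0<\lambda<1$, and every $\omega_n\in\cA_n$,
\begin{equation}\label{eq:gallager}
\frac1nE_0(\lambda s,\omega_n)\geq\lambda\Bigl(\min_{\omega\in\cA_1}E_0(s,\omega)-\ln\frac4{\lambda(1-\lambda)}\Bigr).
\end{equation}
\end{theorem}

Our starting point is the one in~\cite{brt}.
Single-letter optimality bounds a weighted average of a certain function along a vertical line in the complex plane, whereas tensorization needs a pointwise bound.
We obtain a pointwise bound on a nearby line.
The factor $\lambda$ in~\eqref{eq:gallager} is the cost of moving the line, and the logarithm is the cost of passing from the average to the supremum.

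\paragraph{Poisson kernels of the strip.}
For $0<\gamma<1$, define the even probability densities
\begin{equation}
\beta_\gamma(t)\coloneqq\frac{\sin\pi\gamma}{2\gamma(\cosh\pi t+\cos\pi\gamma)},\qquad
\beta_0(t)\coloneqq\frac{\pi}{4\cosh^2(\pi t/2)} .
\end{equation}
Call a matrix-valued function \emph{regular} on a closed vertical strip if it is bounded and continuous there and holomorphic in the interior.
If $F$ is regular on $0\leq\operatorname{Re}z\leq1$, the Stein--Hirschman inequality (\cite{hirschman}, see~\cite[Theorem~3.1]{sbt}) states that
\begin{equation}\label{eq:hirschman}
\ln\norm{F(\gamma)}_2\leq(1-\gamma)\int\beta_{1-\gamma}(t)\ln\norm{F(it)}_2\dd t+\gamma\int\beta_\gamma(t)\ln\norm{F(1+it)}_2\dd t .
\end{equation}
The same kernels describe derivatives of matrix powers (cf.~\cite{sbt,brt}).
For $X>0$, Hermitian $H$ and $0<\alpha<1$,
\begin{align}
\frac{\mathrm d}{\mathrm du}(X+uH)^\alpha\Big|_{u=0}&=\alpha\int\beta_\alpha(t)\,X^{-\frac{1-\alpha+it}2}HX^{-\frac{1-\alpha-it}2}\dd t,\label{eq:dpower}\\
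\frac{\mathrm d}{\mathrm du}\ln(X+uH)\Big|_{u=0}&=\int\beta_0(t)\,X^{-\frac{1+it}2}HX^{-\frac{1-it}2}\dd t.\label{eq:dlog}
\end{align}
In an eigenbasis of $X$, these follow from the divided-difference formula and from $\int\beta_\alpha(t)e^{ity}\dd t=\sinh(\alpha y)/(\alpha\sinh y)$, together with its limit as $\alpha\to0$.

\begin{lemma}\label{lem:smooth}
Let $a>0$ and let $F$ be regular on $0\leq\operatorname{Re}z\leq a$.
Suppose that $\norm{F(it)}_2\leq1$ for all $t$ and that $\int\norm{F(a+it)}_2^2\dd t\leq J$.
Then, for all $t$ and $0<\lambda<1$,
\begin{equation}
\norm{F(\lambda a+it)}_2^2\leq\Bigl(\frac{J}{\pi a\lambda(1-\lambda)}\Bigr)^{\lambda}.
\end{equation}
\end{lemma}
\begin{proof}
Apply~\eqref{eq:hirschman} to $z\mapsto F(az+it)$ with $\gamma=\lambda$, and then Jensen's inequality.
This gives
\[
\norm{F(\lambda a+it)}_2^2\leq\Bigl(\int\beta_\lambda(u)\,\norm{F(a+it+iau)}_2^2\dd u\Bigr)^\lambda\leq\bigl(\beta_\lambda(0)J/a\bigr)^\lambda .
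\]
Finally, $\beta_\lambda(0)=\frac1{2\lambda}\cot\frac{\pi(1-\lambda)}2\leq\frac1{\pi\lambda(1-\lambda)}$.
\end{proof}

\begin{lemma}\label{lem:petz}
Let $b,c>0$, and let $Z$ be regular on $-b\leq\operatorname{Re}z\leq c$ with $Z(0)=I$.
Let $P,S\geq0$ satisfy
\[
\tr[P\,Z(z)^\dagger Z(z)]\leq C_+\quad(\operatorname{Re}z=c),\qquad
\tr[S\,Z(z)Z(z)^\dagger]\leq C_-\quad(\operatorname{Re}z=-b).
\]
Then $\bigl(\tr[P^\gamma S^{1-\gamma}]\bigr)^{1/\gamma}\leq C_+C_-^{c/b}$, where $\gamma=b/(b+c)$.
\end{lemma}
\begin{proof}
Let $F(z)=S^{(1-z)/2}\,Z\bigl(-b+(b+c)z\bigr)\,P^{z/2}$.
Imaginary powers are contractions, so $\norm{F(it)}_2^2\leq C_-$ and $\norm{F(1+it)}_2^2\leq C_+$.
Since $\norm{F(\gamma)}_2^2=\tr[P^\gamma S^{1-\gamma}]$, the claim follows from~\eqref{eq:hirschman}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gallager}]
Put $\alpha=1/(1+s)\geq\frac12$ and $a=1-\alpha$, and fix $\delta>0$.
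Maximize $\tr[\omega^\alpha(\rho\otimes\tau)^a]$ over $\omega\in\cA_1+\delta I$ and states $\tau$.
Let $Q$ be the maximum and $(\omega,\tau)$ a maximizer, with $\tau\propto Y^{1/\alpha}$ as in~\eqref{eq:sibson}.
Then $\omega$ and $\xi\coloneqq\rho\otimes\tau$ are positive definite, and
\begin{equation}\label{eq:Y}
Y=Q\tau^\alpha .
\end{equation}
For $\omega'\in\cA_1$, the derivative of $\tr[\omega^\alpha\xi^a]$ in the direction $\omega'+\delta I-\omega$ is nonpositive.
The derivative in the direction $\omega$ is $\alpha Q$, and the derivative in the direction $I$ is nonnegative.
Hence~\eqref{eq:dpower} gives
\begin{equation}\label{eq:firstorder}
\int\beta_\alpha(t)\tr\bigl[\omega'\,\omega^{-\frac{a-it}2}\xi^a\omega^{-\frac{a+it}2}\bigr]\dd t\leq Q\qquad\text{for all }\omega'\in\cA_1 .
\end{equation}

Define
\begin{equation}
Z(z)\coloneqq g(z)\,\xi^{z/2}\omega^{-z/2},\qquad g(z)\coloneqq\frac{\sin\pi\alpha}{\sin\pi(\alpha+z/2)} .
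\end{equation}
The poles of $g$ nearest to the origin on either side are $-2\alpha$ and $2a$.
So $Z$ is regular on $-\alpha\leq\operatorname{Re}z\leq a$, and $Z(0)=I$.
From $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$ we get
\begin{equation}\label{eq:g}
|g(a+it)|^2=4\alpha\sin(\pi a)\,\beta_\alpha(t),\qquad|g(it)|\leq1,\qquad|g(-\alpha+it)|^2\leq4\cos^2\frac{\pi\alpha}2\leq2 .
\end{equation}

We first bound $Z$ on the line $\operatorname{Re}z=\lambda a$.
For $\omega'\in\cA_1$, let $F(z)=Z(z)\sqrt{\omega'}$.
Since $\xi^{it/2}\omega^{-it/2}$ is unitary, $\norm{F(it)}_2\leq1$.
By~\eqref{eq:firstorder} and~\eqref{eq:g}, Lemma~\ref{lem:smooth} applies with $J=4\pi\alpha aQ$.
The resulting bound on $\tr[\omega'Z(z)^\dagger Z(z)]$ is uniform in $\omega'$, so~\eqref{eq:polar} yields
\begin{equation}\label{eq:right}
\tr\bigl[\omega_n\,(Z(z)^\dagger Z(z))^{\otimes n}\bigr]\leq\Bigl(\frac{4\alpha Q}{\lambda(1-\lambda)}\Bigr)^{\lambda n}\qquad(\operatorname{Re}z=\lambda a).
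\end{equation}

On the line $\operatorname{Re}z=-\alpha$, the product form of $\xi$ and~\eqref{eq:Y} give
\[
\tr_{\sys A'}\bigl[\rho^{1/2}Z(z)Z(z)^\dagger\rho^{1/2}\bigr]=|g(z)|^2\,\tau^{z/2}Y\tau^{\bar z/2}=|g(z)|^2\,Q\,I_{\sys B}.
\]
Thus every state $\tau_n$ of $\sys B^n$ satisfies
\begin{equation}\label{eq:left}
\tr\bigl[(\rho^{\otimes n}\otimes\tau_n)\,(Z(z)Z(z)^\dagger)^{\otimes n}\bigr]\leq(2Q)^n\qquad(\operatorname{Re}z=-\alpha).
\end{equation}

Apply Lemma~\ref{lem:petz} to $Z^{\otimes n}$, with $P=\omega_n$, $S=\rho^{\otimes n}\otimes\tau_n$, $b=\alpha$ and $c=\lambda a$.
Here $c/b=\lambda s$ and $\gamma=1/(1+\lambda s)$.
Maximizing over $\tau_n$ and using~\eqref{eq:sibson}, we obtain
\[
e^{-E_0(\lambda s,\omega_n)}\leq\Bigl(\frac{4\alpha2^s\,Q^{1+s}}{\lambda(1-\lambda)}\Bigr)^{\lambda n}.
\]
We have $\alpha2^s=2^s/(1+s)\leq1$.
As $\delta\to0$, uniform continuity gives $Q^{1+s}\to\max_{\omega'\in\cA_1}e^{-E_0(s,\omega')}$, which proves~\eqref{eq:gallager}.
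\end{proof}

\begin{remark}
Suppose that $*=\mathrm{SR}$ and that all output states of the CQ channel commute.
Then the trace in~\eqref{eq:firstorder} does not depend on $t$, and the proof works with $g=1$ and $\lambda=1$, without Lemma~\ref{lem:smooth}.
In this case there is no penalty and~\eqref{eq:hope} holds, as in the classical result~\cite{stiglitz}.
\end{remark}

\section{Error exponents of FQAVCs}\label{sec:main}
We now prove the main result.

\begin{theorem}\label{thm:main}
Let $*\in\{\mathrm{SR},\mathrm{EA}\}$, and consider channels with finite-dimensional $\sys A$ and $\sys B$ that are CQ if $*=\mathrm{SR}$.
\begin{enumerate}
\item There is a sequence of CQ channels with finite classical jammer alphabets, and of rates $R$, along which $\Er^*(R)\to\infty$ and $E^*_{\mathrm{comp}}(R)\leq\varphi(\Er^*(R))+6$.
\item For every channel, with $\sys E$ of any dimension, and every $R>0$, we have $E^*_{\mathrm{fqavc}}(R)\geq\varphi(\Er^*(R))-3$.
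\item For either jammer model, the supremum of $\Er^*(R)-E^*_{\mathrm{type}}(R)$ over all rates and all channels with $d_{\sys A}=d$ equals $\ln\ln d+O(1)$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

The proof consists of a converse bound for an explicit family and an achievability bound for all channels.

\subsection{Converse bound}\label{sec:converse}
Fix $m\geq3$, put $N=2m+1$, and let $d\geq4^N$.
In $\mathbb C^N$, define the unit vectors
\begin{equation}
\ket{w_\theta}\coloneqq\frac1{\sqrt\kappa}\sum_{k=0}^{N-1}2^{-k}e^{ik\theta}\ket k,\qquad
\ket v\coloneqq\frac1{\sqrt{2^N-1}}\sum_{k=0}^{N-1}2^{k/2}\ket k,
\end{equation}
where $\kappa=\sum_{k<N}4^{-k}\in[1,\frac43]$.
The output space consists of $d$ copies of $\mathbb C^N$ glued along $v$.
Precisely, it is $\mathbb C\ket o\oplus(\mathbb C^d\otimes v^\perp)$.
For $x\in\{1,\dots,d\}$, let $V_x$ be the isometry that maps $\ket v$ to $\ket o$ and each $\ket y\perp\ket v$ to $\ket x\otimes\ket y$.
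Then
\begin{equation}\label{eq:glue}
V_x^\dagger V_{x'}=\proj v\qquad(x\neq x').
\end{equation}
The jammer has $2N$ classical symbols $j\in\{0,\dots,2N-1\}$, which select the phases $\theta_j=\pi j/N$.
The channel measures both inputs in their standard bases and acts as
\begin{equation}\label{eq:channel}
\cN:\ (x,j)\longmapsto V_x\proj{w_{\theta_j}}V_x^\dagger .
\end{equation}
The induced memoryless channels are $x\mapsto V_xWV_x^\dagger$ with $W\in\cW\coloneqq\operatorname{conv}\{\proj{w_{\theta_j}}\}_j$.

\begin{proposition}\label{prop:converse}
For the channel~\eqref{eq:channel} at rate $R=\ln(2^{m+2}/N)$, and for $*\in\{\mathrm{SR},\mathrm{EA}\}$,
\begin{equation}\label{eq:example}
\Er^*(R)\geq\ln\frac{8^m}{40N},\qquad E^*_{\mathrm{comp}}(R)\leq\ln\frac{16\cdot8^m}{3N^2}.
\end{equation}
\end{proposition}

The two bounds differ by one power of $N$, for the following reason.
At a single use, no mixture of phases is much worse than complete dephasing in the basis $\ket k$.
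An unknown phase that is constant over the block dephases only the sum $k_1+\dots+k_n$.
This contrast between local and collective averaging is familiar from the theory of reference frames~\cite{gms}.
Here the surviving coherence gives an extra factor of about $N^n$ in the overlap with $v^{\otimes n}$, a vector that carries no information about the input.

The first lemma makes the single-use statement precise.

\begin{lemma}\label{lem:sqrt}
If $W\geq0$ on $\mathbb C^N$ and $\bra kW\ket k\leq4^{-k}$ for all $k$, then $\sqrt W\leq6\sum_k2^{-k}\proj k$.
\end{lemma}
\begin{proof}
For $y\in\mathbb R$, put $\mu_k=\frac17(\frac34)^{|k-y|}$.
If $f$ is the fractional part of $y$, then by convexity
\[
\sum_{k\in\mathbb Z}\mu_k=\tfrac47\bigl((\tfrac34)^f+(\tfrac34)^{1-f}\bigr)\leq1 .
\]
For any vector $z$, two applications of the Cauchy--Schwarz inequality give
\[
\bra zW\ket z\leq\Bigl(\sum_k2^{-k}|z_k|\Bigr)^2\leq\sum_k4^{-k}\mu_k^{-1}|z_k|^2 .
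\]
Hence $W\leq\sum_k4^{-k}\mu_k^{-1}\proj k$.
The function $r\mapsto r/(r+4^{-y})$ is operator monotone and is at most $\min\{1,4^yr\}$, so
\[
W(W+4^{-y})^{-1}\leq\sum_k\min\{1,7\cdot3^{y-k}\}\proj k .
\]
Insert this into the identity $\sqrt W=\frac{\ln4}\pi\int_{\mathbb R}2^{-y}\,W(W+4^{-y})^{-1}\dd y$.
The coefficient of $2^{-k}\proj k$ in the resulting bound is
\[
\frac{\ln4}\pi\int_{\mathbb R}2^{-u}\min\{1,7\cdot3^u\}\dd u=\frac{\ln4}\pi\,7^{\log_32}\Bigl(\frac1{\ln2}+\frac1{\ln(3/2)}\Bigr)<5.9 .\qedhere
\]
\end{proof}

The second lemma shows that the $2N$ symbols imitate any phase at a constant cost.
Its proof uses a de la Vall\'ee Poussin kernel.

\begin{lemma}\label{lem:sample}
There is a continuous map $\theta\mapsto W_\theta\in\cW$ such that $\proj{w_\theta}\leq2W_\theta$ for all $\theta$.
\end{lemma}
\begin{proof}
Let $s_r(\theta)=\sum_{l=0}^{r-1}e^{il\theta}$ and $G=s_{2N}\overline{s_N}/N$.
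The Fourier coefficients of $G$ equal $1$ on $\{0,\dots,N-1\}$ and vanish outside $\{1-N,\dots,2N-1\}$.
Therefore the numbers $c_j=G(\theta-\theta_j)/(2N)$ satisfy $\sum_jc_je^{ik\theta_j}=e^{ik\theta}$ for $0\leq k<N$.
This means that $\ket{w_\theta}=\sum_jc_j\ket{w_{\theta_j}}$.
Parseval's identity gives $\frac1{2N}\sum_j|s_r(\theta-\theta_j)|^2=r$ for $r\leq2N$, so $\norm c_1\leq\sqrt{2N\cdot N}/N=\sqrt2$.
By the Cauchy--Schwarz inequality,
\[
\proj{w_\theta}\leq\norm c_1^2\,W_\theta,\qquad W_\theta\coloneqq\sum_j\frac{|c_j|}{\norm c_1}\proj{w_{\theta_j}}.\qedhere
\]
\end{proof}

For $0\leq K\leq2nm$, let $\nu_K$ be the number of strings in $\{0,\dots,N-1\}^n$ with sum $K$, and let $\ket{u_K}$ be their normalized uniform superposition.
Then $\ket{w_\theta}^{\otimes n}=\kappa^{-n/2}\sum_K2^{-K}e^{iK\theta}\sqrt{\nu_K}\,\ket{u_K}$, and Lemma~\ref{lem:sample} gives
\begin{equation}\label{eq:mixture}
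\overline W_n\coloneqq\int_0^{2\pi}W_\theta^{\otimes n}\,\frac{\mathrm d\theta}{2\pi}\ \geq\ (2\kappa)^{-n}\sum_K\nu_K4^{-K}\proj{u_K}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
For the first bound, take $s=1$.
Use the uniform distribution if $*=\mathrm{SR}$ and the maximally entangled input if $*=\mathrm{EA}$.
In both cases the outputs are $\omega=\frac1d\sum_x\proj x\otimes V_xWV_x^\dagger$ with $W\in\cW$.
Every $W\in\cW$ has diagonal entries $4^{-k}/\kappa$, so Lemma~\ref{lem:sqrt} gives $\bra v\sqrt W\ket v\leq6N/(2^N-1)$.
Using~\eqref{eq:glue} and $N\geq7$,
\[
e^{-E_0(1,\omega)}=\tr\Bigl(\frac1d\sum_xV_x\sqrt WV_x^\dagger\Bigr)^2\leq\frac1d+\bra v\sqrt W\ket v^2\leq40N^24^{-N}=10N^216^{-m}.
\]
Subtracting $R$ from $E_0(1,\omega)$ gives the first bound.

For the second bound, fix any $*$-assisted code with blocklength $n$ and $M=\lceil e^{nR}\rceil$ messages.
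For a state $S$ on $(\mathbb C^N)^{\otimes n}$, consider the block channel $x^n\mapsto V_{x^n}SV_{x^n}^\dagger$, where $V_{x^n}=V_{x_1}\otimes\dots\otimes V_{x_n}$.
The average error of the code on this channel is affine in $S$ and lies in $[0,1]$.
It therefore equals $\tr[TS]$ for an operator $0\leq T\leq I$.
Write $\ket{v_n}=\ket v^{\otimes n}$.
For $S=\proj{v_n}$ the output does not depend on $x^n$, so the decoded message is independent of the sent one.
Hence $\bra{v_n}(I-T)\ket{v_n}=1/M$.
Since $T^2\leq T$ and $(I-T)^2\leq I-T$,
\begin{equation}\label{eq:overlap}
\langle u_K|v_n\rangle=\bra{u_K}T\ket{v_n}+\bra{u_K}(I-T)\ket{v_n}\leq\bra{u_K}T\ket{u_K}^{1/2}+M^{-1/2}.
\end{equation}

Take $K=nm$.
The sequence $(\nu_K)_K$ is a convolution of symmetric unimodal sequences, so its central term is the largest, and $\nu_{nm}\geq N^n/(nN)$.
Consequently
\[
\langle u_K|v_n\rangle^2=\frac{\nu_K2^K}{(2^N-1)^n}\geq\frac1{nN}\Bigl(\frac N{2^{m+1}}\Bigr)^n\geq\frac{2^n}{nN}\cdot\frac1M .
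\]
Once $2^n\geq4nN$, inequality~\eqref{eq:overlap} gives $\bra{u_K}T\ket{u_K}\geq\frac14\langle u_K|v_n\rangle^2$.
An i.i.d.\ jammer can induce each of the states $S=W_\theta^{\otimes n}$.
By~\eqref{eq:mixture} and $\kappa\leq\frac43$, the worst-case error of the code is then at least
\begin{equation}
\tr[T\overline W_n]\geq(2\kappa)^{-n}\nu_K4^{-K}\cdot\frac14\langle u_K|v_n\rangle^2\geq\frac1{4n^2N^2}\Bigl(\frac{3N^2}{16\cdot8^m}\Bigr)^n .
\end{equation}
This proves the second bound.
\end{proof}

\subsection{Achievability bound}
We use an elementary estimate to choose $\lambda$.
For $x>0$, $1\leq c\leq5$ and $\lambda=x/(1+x)$,
\begin{equation}\label{eq:lambda}
\lambda\Bigl(x-\ln\frac c{\lambda(1-\lambda)}\Bigr)=x-\lambda\ln(1+x)-\lambda\ln c-\lambda(1-\ln\lambda)\geq\varphi(x)-\ln c-1\geq\varphi(x)-3 .
\end{equation}

\begin{proposition}\label{prop:achievability}
For every channel as in Theorem~\ref{thm:main}, every $R>0$ and every $n\geq1$,
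\begin{equation}
\epsilon^*_{\mathrm{fqavc}}\bigl(n,\lceil e^{nR}\rceil\bigr)\leq3\exp\Bigl(-n\bigl[\varphi(\Er^*(R))-3\bigr]\Bigr).
\end{equation}
\end{proposition}
\begin{proof}
The claim is trivial if $\Er^*(R)=0$.
Otherwise, take an input and $s$ for which
\[
x\coloneqq\min_{\omega\in\cA_1}E_0(s,\omega)-sR>0,
\]
and let $\lambda=x/(1+x)$.
Apply Lemma~\ref{lem:minimax} with parameter $\lambda s$ and $M=\lceil e^{nR}\rceil\leq2e^{nR}$.
Theorem~\ref{thm:gallager} and~\eqref{eq:lambda} give
\[
\epsilon^*_{\mathrm{fqavc}}(n,M)\leq3\exp\Bigl(-n\lambda\Bigl[x-\ln\frac4{\lambda(1-\lambda)}\Bigr]\Bigr)\leq3e^{-n[\varphi(x)-3]} .
\]
Now let $x$ approach its supremum $\Er^*(R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~2 follows from Proposition~\ref{prop:achievability}.
For part~1, put $x_m=\ln\frac{8^m}{40N}$.
Then $x_m\geq0$, $1+x_m\leq\frac32N$, and $x_m\to\infty$.
Since $\varphi$ is increasing, Proposition~\ref{prop:converse} gives
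\begin{equation}\label{eq:gap}
E^*_{\mathrm{comp}}(R)\leq x_m-\ln\frac{3N}{640}\leq\varphi(x_m)+\ln320\leq\varphi(\Er^*(R))+6 .
\end{equation}
For part~3, the loss is at most $\ln(1+2\ln d)+3$ by part~2.
For $d\geq4^7$, let $N$ be the largest odd integer with $4^N\leq d$.
By Proposition~\ref{prop:converse}, the channel~\eqref{eq:channel} has a loss of at least $\ln\frac{3N}{640}=\ln\ln d-O(1)$.
\end{proof}

\begin{remark}
Part~2 is informative only when $\Er^*(R)$ exceeds about $5$.
For smaller exponents it can be applied to $\cN^{\otimes k}$, regarded as one use of a channel with jammer input $\sys E^k$.
If $kx$ is the benchmark~\eqref{eq:Er} of that channel at rate $kR$, then $E^*_{\mathrm{fqavc}}(R)\geq x-(\ln(1+kx)+3)/k$.
\end{remark}

\section{Regularization in the generalized AEP}\label{sec:aep}
In this section, $\cA_n$ and $\cB_n$ are arbitrary nonempty compact convex sets of states on $\mathcal H^{\otimes n}$, where $\mathcal H$ is finite-dimensional.
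Write $\mathcal C^\circ_+=\{X\geq0:\tr[X\omega]\leq1\text{ for all }\omega\in\mathcal C\}$.
We call the pair of families \emph{admissible} if
\begin{equation}\label{eq:axioms}
\cA_n\otimes\cA_k\subset\cA_{n+k},\qquad(\cA_n)^\circ_+\otimes(\cA_k)^\circ_+\subset(\cA_{n+k})^\circ_+
\end{equation}
for all $n$ and $k$, if the same holds for the sets $\cB_n$, and if $D_1<\infty$.
Here
\begin{equation}
D_n\coloneqq\min_{\omega\in\cA_n,\ \xi\in\cB_n}D(\omega\Vert\xi).
\end{equation}
Both families then satisfy~\eqref{eq:polar}.
The sequence $D_n$ is subadditive, so $D^\infty\coloneqq\lim_nD_n/n=\inf_nD_n/n$ exists.
For permutation-invariant families, the generalized AEP~\cite{fff} identifies $D^\infty$ as the Stein exponent.
Images of tensor powers of a channel, such as the sets used in~\cite{cyb}, satisfy~\eqref{eq:axioms}.

\begin{theorem}\label{thm:aep}
There are admissible pairs of channel-image families with $D_1$ arbitrarily large and $D^\infty\leq\varphi(D_1)+5$.
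Every admissible pair satisfies $D^\infty\geq\varphi(D_1)-3$.
\end{theorem}
\begin{proof}
\emph{The example.}
We use the notation of Section~\ref{sec:converse}.
Let $\ket+=N^{-1/2}\sum_k\ket k$ and $\cA_n=\{\proj+^{\otimes n}\}$, and let $\cB_n$ be the convex hull of the $n$-fold products of elements of $\cW$.
Both are channel-image families.
The uniform mixture of the states $\proj{w_{\theta_j}}$ has full rank, so $D_1<\infty$.
The relative entropy is nonincreasing in its second argument.
By Lemma~\ref{lem:sqrt}, every $W\in\cW$ therefore satisfies
\[
D(\proj+\,\Vert W)=2D(\proj+\,\Vert\sqrt W)\geq\frac2N\sum_{k}\ln\frac{2^k}6=\ln\frac{4^m}{36}\eqqcolon y_m .
\]
Next, $\ket+^{\otimes n}=\sum_K\sqrt{r_K}\ket{u_K}$ with $r_K=\nu_K/N^n$.
The distribution $r$ has mean $nm$ and entropy at most $\ln(nN)$.
Since $\overline W_n\in\cB_n$, inequality~\eqref{eq:mixture} gives
\[
D_n\leq\sum_Kr_K\ln\frac{(2\kappa)^n4^K}{N^nr_K}\leq n\ln\frac{8\cdot4^m}{3N}+\ln(nN).
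\]
We have $0\leq y_m\leq D_1$ and $1+y_m\leq N$.
Thus $D^\infty\leq y_m-\ln N+\ln96\leq\varphi(D_1)+5$, and $D_1\to\infty$ as $m\to\infty$.

\emph{The general bound.}
We may assume $D_1>0$.
Fix $0<\delta<1$ and $0<\lambda<1$.
Let $(\omega,\xi)$ minimize $D(\omega\Vert\xi)$ over $\omega\in(1-\delta)\cA_1+\delta I/\dim\mathcal H$ and $\xi\in\cB_1+\delta I$.
Put $L=\ln\omega-\ln\xi$, and note that $L\leq\ln(1/\delta)I$.
Optimality in $\omega$ gives
\begin{equation}\label{eq:optA}
\tr[\omega'L]\geq x_\delta\coloneqq\frac{D(\omega\Vert\xi)-\delta\ln(1/\delta)}{1-\delta}\qquad\text{for all }\omega'\in\cA_1 .
\end{equation}
Compactness and lower semicontinuity of $D$ imply $\liminf_{\delta\to0}x_\delta\geq D_1$.
Optimality in $\xi$ and~\eqref{eq:dlog} give, as in~\eqref{eq:firstorder},
\begin{equation}\label{eq:optB}
\int\beta_0(t)\tr\bigl[\xi'\,\xi^{-\frac{1-it}2}\omega\,\xi^{-\frac{1+it}2}\bigr]\dd t\leq1\qquad\text{for all }\xi'\in\cB_1 .
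\end{equation}

Define $Z(z)=e^{\pi^2z^2/8}\,\omega^{z/2}\xi^{-z/2}$, which is regular on every vertical strip and is a contraction on the imaginary axis.
Since $\cosh y\leq e^{y^2/2}$, we have $e^{-\pi^2t^2/4}\leq\frac4\pi\beta_0(t)$.
By~\eqref{eq:optB}, Lemma~\ref{lem:smooth} applies to $Z(z)\sqrt{\xi'}$ with $a=1$ and $J=\frac4\pi e^{\pi^2/4}<5\pi$.
Hence
\begin{equation}\label{eq:aepright}
\tr[\xi'Z(z)^\dagger Z(z)]\leq\Bigl(\frac5{\lambda(1-\lambda)}\Bigr)^\lambda\qquad(\operatorname{Re}z=\lambda,\ \xi'\in\cB_1).
\end{equation}
For $z=-\eta+it$ with $0<\eta\leq1$,
\[
Z(z)Z(z)^\dagger=e^{\pi^2(\eta^2-t^2)/4}\,\omega^{it/2}\bigl(\omega^{-\eta/2}\xi^\eta\omega^{-\eta/2}\bigr)\omega^{-it/2}.
\]
The operator in parentheses is $I-\eta L+O(\eta^2)$, and $\omega^{it/2}L\omega^{-it/2}=L+O(|t|)$.
By~\eqref{eq:optA} and $1+y\leq e^y$, there are constants $c$ and $c'$, depending only on $\omega$ and $\xi$, such that
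\begin{equation}\label{eq:aepleft}
\tr[\omega'Z(z)Z(z)^\dagger]\leq e^{-\eta x_\delta+c\eta|t|+c\eta^2-\pi^2t^2/4}\leq e^{-\eta x_\delta+c'\eta^2}\qquad(\operatorname{Re}z=-\eta,\ \omega'\in\cA_1).
\end{equation}

Let $\omega_n\in\cA_n$ and $\xi_n\in\cB_n$.
Tensorize~\eqref{eq:aepright} and~\eqref{eq:aepleft} by~\eqref{eq:polar}, and apply Lemma~\ref{lem:petz} to $Z^{\otimes n}$ on the strip $-\eta\leq\operatorname{Re}z\leq\lambda$, with $P=\xi_n$ and $S=\omega_n$.
The relative entropy dominates the Petz--R\'enyi divergences of order below one.
With $\gamma=\eta/(\eta+\lambda)$, we therefore get
\[
D(\omega_n\Vert\xi_n)\geq-\frac1\gamma\ln\tr[\xi_n^\gamma\omega_n^{1-\gamma}]\geq n\lambda\Bigl(x_\delta-c'\eta-\ln\frac5{\lambda(1-\lambda)}\Bigr).
\]
Let $\eta\to0$ and then $\delta\to0$, and apply~\eqref{eq:lambda} with $x=D_1$.
\end{proof}

\begin{corollary}\label{cor:rate}
For every admissible pair and every $n\geq1$,
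\begin{equation}
0\leq\frac{D_n}n-D^\infty\leq\frac{\ln(1+nD_1)+3}n .
\end{equation}
\end{corollary}
\begin{proof}
The families $(\cA_{nk})_k$ and $(\cB_{nk})_k$ form an admissible pair on $\mathcal H^{\otimes n}$.
Theorem~\ref{thm:aep} gives $nD^\infty\geq D_n-\ln(1+D_n)-3$, and $D_n\leq nD_1$.
\end{proof}

The corresponding estimate in~\cite{fff} has order $(\dim\mathcal H)^2\ln(n+\dim\mathcal H)/n$ and uses permutation invariance.
Corollary~\ref{cor:rate} involves neither the dimension nor this symmetry.

\section{Conclusion}\label{sec:conclusion}
The reduction of a quantum jammer to its worst memoryless channel is exact for the capacities in~\eqref{eq:capacity}, but it fails for error exponents.
Measured against the single-letter random-coding exponent $\Er$, the worst-case loss is $\ln(1+\Er)$ up to an additive constant.
A classical jammer who picks an unknown phase attains this loss, and neither entanglement nor infinite dimension increases it by more than a constant.
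The same law describes the effect of regularization in the generalized AEP.

We have not optimized the constants, and the estimates in~\eqref{eq:example} give a positive gap only for very large alphabets.
It would be interesting to find the exact constant term, and the largest relative loss when $\Er$ is small.
We also leave open whether a bound like~\eqref{eq:intro:ach} holds for the expurgated exponent, or for the regularized entanglement-assisted exponent of the worst memoryless channel.

\end{document}
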